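# Recognizing the Regions Computable with Two Threshold Units in the Second Hidden Layer Is Undecidable from Dimension Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every polyhedral region of $\mathbb R^n$ is classified exactly by a perceptron with two hidden layers of threshold units. We ask whether $k$ units in the second hidden layer suffice for a given region, when the first may have any finite size. For every fixed $k\ge2$ and $n\ge7$ this problem is undecidable, even for bounded regions with rational data. It remains so if errors on a null set are tolerated, or if more layers may follow the second. For the same $k$ and $n$, no computable function of the description of a region bounds the number of first-layer units that it may require. The proof is a reduction from Hilbert's tenth problem.

## 1 Introduction

Consider perceptrons with $n$ real inputs, linear threshold units and one binary output. The regions they classify exactly are the finite unions of finite intersections of open or closed half-spaces, and two hidden layers are always enough [Lip87, KCB21]. The class $\mathcal{LP}_2$ of regions for which one hidden layer is enough has been approached through necessary conditions and sufficient conditions [GC90, ZAW92, Sho93, Gib96, BKP96].

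Mayoraz [May96] took up the algorithmic side. He proved that recognizing $\mathcal{LP}_2$ is NP-hard. He distinguished networks built on the half-spaces describing the region from networks that may use auxiliary ones, and he asked for super-polynomial lower bounds on the number of hidden units.

Behind these works lies a design question: how much of a second hidden layer does a given region need? The usual construction spends one unit on each convex piece, and $\mathcal{LP}_2$ consists of the regions for which a single unit suffices. We show that the next case is already beyond every algorithm. For fixed $n\ge7$ and $k\ge2$, it is undecidable whether $k$ second-layer units suffice (Theorem 4). It is likewise undecidable, for $n\ge7$, whether a region is the union of two regions of $\mathcal{LP}_2$. As a consequence, the first layer required with $k$ second-layer units can exceed any computable bound (Corollary 9). Nothing is claimed for $k=1$.

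Training a threshold network of prescribed size on finite data is NP-complete [BR92], hence decidable. Undecidability is known for recurrent networks [SS95, Wik94], in the second case through Hilbert's tenth problem. Our networks have no feedback, and the undecidability comes entirely from the auxiliary half-spaces.

The proof examines a network near a flat where many boundaries meet, as was done in the plane in [BKP96]. There the inputs of two second-layer units form a planar vector, which splits into terms depending on separate variables. We force two of these terms to move in small steps while their difference avoids two quadrants. They must then descend like a staircase. The number of stairs is an integer that the size of the region does not bound, and counting stairs gives us multiplication.

## 2 Formalization of the recognition problems

Let $\operatorname{sgn}(r)$ be $1$ for $r\ge0$ and $0$ otherwise, and put $\operatorname{sign}(r)=\operatorname{sgn}(r)-\operatorname{sgn}(-r)$. A *layer map* is a map $F:\mathbb R^n\to\mathbb R^k$ of the form

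$$F(x)=t_0+\sum_{i=1}^m t_i\operatorname{sgn}(\ell_i(x)),\tag{1}$$

with $t_i\in\mathbb R^k$ and $\ell_i$ affine. It gives the inputs of $k$ second-layer units fed by $m$ first-layer units. Coordinates in $\mathbb R^k$ are written as superscripts, and distances there refer to the maximum norm.

The regions of $\mathcal{LP}_2$ are the sets $\{F\ge0\}$ with $k=1$. As $F$ takes finitely many values, $\{F\ge0\}=\{-F-\delta<0\}$ for small $\delta>0$. So they are also the sets $\{F<0\}$. Adding a large multiple of the indicator of a half-space to $F$ shows that $\mathcal{LP}_2$ is closed under intersection with open or closed half-spaces (compare [May96, Lemma 1]).

**Definition 2.1** A region $V$ is in $\mathcal{LP}_3(k)$ if its characteristic function equals

$$\Psi(\operatorname{sgn}F^1,\dots,\operatorname{sgn}F^k)\tag{2}$$

for a layer map $F$ and a threshold function $\Psi$. It is in $\mathcal B(k)$ if its characteristic function equals (2) almost everywhere, for a layer map $F$ and an arbitrary Boolean function $\Psi$. It is in $\mathcal O(k)$ if it is a union of $k$ regions of $\mathcal{LP}_2$.

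Clearly $\mathcal O(k)\subset\mathcal{LP}_3(k)\subset\mathcal B(k)$. Between $\mathcal O(k)$ and $\mathcal B(k)$ lies also the class obtained by allowing any number of layers after a second layer of $k$ units, with either exact or almost everywhere correct classification. For a class $\mathcal C$ we consider:

$\mathcal C$-RECOGNITION: The input is a union $V$ of intersections of open or closed rational half-spaces of $\mathbb R^n$. Decide whether $V\in\mathcal C$.

## 3 From geometry to arithmetic

From now on $n\ge7$, and points are written $(s,p,q)\in\mathbb R^{n-6}\times\mathbb R^3\times\mathbb R^3$. An *odd step map* is a finite sum $f=\sum_Hw_H\operatorname{sign}\ell_H$ on $\mathbb R^3$, where $w_H\in\mathbb R^k$ and the $\ell_H$ are linear forms defining distinct planes $H$. Its jump across $H$ is $\pm2w_H$ at every point of $H$ lying on no other of these planes.

**Lemma 1** *For every layer map $F$ there are a map $e$ and odd step maps $f,g$ with the following property. If $s,p,q$ are generic and $\varepsilon>0$ is small enough, then $F$ is constant near $(s,\varepsilon p,\varepsilon^2q)$, with value $e(s)+f(p)+g(q)$. Here "generic" means outside a fixed finite set of hyperplanes for $s$, and outside the planes of $f$ and $g$ for $p$ and $q$.*

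**Proof:** Write each $\ell_i$ in (1) as $\alpha(s)+\beta(p)+\gamma(q)$, with $\alpha$ affine and $\beta,\gamma$ linear. The first of these three functions that is not identically zero determines the sign of $\ell_i$ at the point in question. Group the terms accordingly, use $\operatorname{sgn}=(1+\operatorname{sign})/2$ away from zero, and move the constants into $e$. Planes of weight zero are kept among those of $f$ and $g$. ∎

The next lemma is a classical consequence of the Funk–Hecke formula [Gro96].

**Lemma 2** *Every odd continuous map $S^2\to\mathbb R^k$ is a uniform limit of odd step maps.*

**Proof:** For a spherical harmonic $Y$ of odd degree $l$, that formula gives
$$\int_{S^2}\operatorname{sign}\langle a,p\rangle\,Y(a)\,da=4\pi\,\frac{P_{l-1}(0)-P_{l+1}(0)}{2l+1}\,Y(p),$$
where the $P_i$ are the Legendre polynomials. The factor is nonzero, as $P_{l-1}(0)$ and $P_{l+1}(0)$ have opposite signs. The Riemann sums of the integral are odd step functions of $p$. They converge uniformly, because the cells of a fine partition that meet a great circle have uniformly small total area. Odd harmonics span a dense subspace of the odd continuous functions. ∎

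We now describe the arithmetic that two units will be made to perform.

**Definition 3.1** A *ratio system* has finitely many real unknowns, each of kind 1 or 2, and finitely many constraints of two types:

- a strict homogeneous linear inequality, with integer coefficients, in unknowns of one kind;
- a *ratio constraint* "$a,b,c,d>0$ and $\lfloor a/b\rfloor<c/d$", where $a,b$ are integer linear forms in unknowns of one kind and $c,d$ are such forms in unknowns of the other kind.

**Lemma 3** *Solvability of ratio systems is undecidable.*

**Proof:** By Matiyasevich's theorem [Mat93], it is undecidable whether a finite system of equations of the forms $n_i=1$, $n_i+n_j=n_l$ and $n_in_j=n_l$ has a solution in positive integers $n_1,\dots,n_r$.

For positive $a,b,d$, the ratio constraint $\lfloor a/b\rfloor<(c-d)/d$ says that some integer $m$ satisfies $a/b<m<c/d$. Denote this statement by $a/b\sqsubset c/d$.

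Take unknowns $X_0,\dots,X_r,\xi$ of kind 1 and $Y_0,\dots,Y_r,\eta$ of kind 2, with $0<4\xi<X_0$ and $0<4\eta<Y_0$. The two kinds can be scaled independently, so we may assume $X_0=Y_0=1$. Let $E(a,b;c,d)$ stand for the two constraints
$$(a-\xi)/b\sqsubset(c+\eta)/d,\qquad(c-\eta)/d\sqsubset(a+\xi)/b.$$
If $2\xi<b$ and $2\eta<d$, the two integers they provide differ by less than 1. So there is a single integer $m\ge1$ with $|a-mb|<\xi$ and $|c-md|<\eta$.

For each $i\ge1$ impose $E(X_i,X_0;Y_i,Y_0)$. This defines an integer $n_i\ge1$ with $|X_i-n_i|<\xi$ and $|Y_i-n_i|<\eta$. Impose also $(Y_i-\eta)/Y_0\sqsubset X_0/(4\xi)$, which gives $4n_i\xi<1$. Translate the three forms of equation into
$$|X_i-X_0|<\xi,\qquad|X_i+X_j-X_l|<\xi,\qquad E(X_l,X_j;Y_i,Y_0).$$
The first two imply their equations because $4\xi<1$. In the third, the common integer must be $n_i$, so $|n_l-n_in_j|<(2+n_i)\xi<1$.

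Conversely, an integer solution satisfies all constraints with $X_i=Y_i=n_i$ and $\xi,\eta$ small. ∎

## 4 Undecidability results

**Theorem 4** *Let $n\ge7$ and $k\ge2$, and let $\mathcal O(k)\subset\mathcal C\subset\mathcal B(k)$. Then $\mathcal C$-RECOGNITION in $\mathbb R^n$ is undecidable, even for bounded regions. In particular this holds for $\mathcal C=\mathcal{LP}_3(k)$.*

From a ratio system $\Sigma$ we compute a finite list of bounded regions, called *candidates*. If some candidate is in $\mathcal B(k)$, then $\Sigma$ is solvable (Lemma 5). If $\Sigma$ is solvable, then some candidate is in $\mathcal O(k)$ (Lemma 7). An algorithm for $\mathcal C$-RECOGNITION, applied to every candidate, would therefore contradict Lemma 3.

### The candidates

In each of the two factors $\mathbb R^3$, with coordinates $(u,v,w)$, define the *sites*
$$Z_i=\{iw<u<(i+1)w\},\qquad0\le i<N.$$
Put $u_i=u-(i+\frac12)w$ and $D_i(r)=\{|u_i|+|v|<rw\}$. In the plane $w=1$ the sites are parallel strips, and $D_i(r)$ is a diamond centred in the $i$-th strip.

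Some sites are declared *curve sites*, and the others are *point sites*. The *ring* of a curve site $Z_i$ is $Z_i\setminus\overline{D_i(1/4)}$, and its *core* is $D_i(1/8)$. A *place* is a site, the negative of a site, a ring or a core. A *probe* is the product of a place of the first factor and a place of the second. A *test* is a finite set of probes, each marked *in* or *out*.

The tests below are numbered $0,\dots,T-1$. Put
$$S_t=[t,t+1)\times[0,1]^{n-7},\qquad B=\Big(\bigcup_tS_t\Big)\times[-1,1]^6.$$
A region $V$ *passes the tests* if, for each probe $\Pi$ of each test $t$, the set $(S_t\times\Pi)\cap B$ lies in $V$ when $\Pi$ is marked in, and misses $V$ when it is marked out.

Each site introduced below is new, and $N$ is taken large enough. We start with point sites $O',L_1,\dots,L_k$ in the first factor and $O$ in the second.

**Gate tests.** A *box* in $\{1,\dots,G\}^k$ is a product of $k$ two-element sets. By the product Ramsey theorem [GRS90], we can fix $G$ such that every colouring of the boxes with $2^{k2^k}$ colours is constant on the boxes of some product of $k$ four-element sets. For each $\lambda\in\{1,\dots,G\}^k$ take a point site $W_\lambda$ in the first factor. For each $\nu\in\{1,\dots,G\}^k$ form a test from all the probes $W_\lambda\times O$. Such a probe is marked in exactly when $\lambda_j<\nu_j$ for some $j$.

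**Comparisons.** Let $\Pi,\Pi'$ be probes and $\emptyset\ne J\subset\{1,2\}$. The *comparison* $\Pi<_J\Pi'$ is the test in which $\Pi$ is in, while $\Pi'$ and all $L_i\times O$ with $i\notin J$ are out. We call $\Pi$ and $\Pi'$ *working probes*. For places $P,P'$ of the first factor, $P<_JP'$ abbreviates $P\times O<_JP'\times O$. In the second factor we use $O'$ in the same way.

**Reference tests.** For each $j\le k$ form a test in which $L_j\times O$ is in, while all other $L_i\times O$ and all working probes are out.

It remains to list the comparisons. A point site $P$ will carry a value $\hat P\in\mathbb R^k$. A *pair* $(P,P')$ of point sites of the same factor stands for $\hat P-\hat P'$. Each unknown of kind $j$ receives a pair in the first factor and stands for its $j$-th coordinate.

**Linear inequalities.** After repeating and reversing pairs, a linear inequality takes the form $\sum_{i=1}^m(\hat P_i-\hat P_i')^j>0$. If a pair $(P_i,P_i')$ lies in the second factor, replace it by a new pair $(U,U')$ of the first factor and add the comparison
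$$U\times P_i'<_jU'\times P_i.\tag{3}$$
Then take point sites $Q_1,\dots,Q_m$ in the second factor, put $Q_{m+1}=Q_1$, and add
$$P_i'\times Q_{i+1}<_jP_i\times Q_i\qquad(1\le i\le m).\tag{4}$$
We do this for the inequalities of $\Sigma$, including the positivity conditions in its ratio constraints, and for those in (7) below.

**Ratio constraints.** Consider $\lfloor a/b\rfloor<c/d$, with $a,b$ of kind $x$ and $c,d$ of kind $y$, where $\{x,y\}=\{1,2\}$. Take a new unknown $\epsilon$ of kind $x$. In the first factor take a curve site $Z$, with ring $R$ and core $C$, and point sites $M_0,\dots,M_3$, called its *markers*. Take the same objects, with primes, in the second factor. Add the comparisons
$$M_0<_xR,\quad R<_xM_1,\quad M_2<_xC,\quad R<_yM_0,\quad M_2<_yZ\tag{5}$$
and their primed versions. Add the two *cross comparisons*
$$Z\times(-Z')<_{\{1,2\}}M_3\times(-M_0'),\qquad(-Z)\times Z'<_{\{1,2\}}(-M_0)\times M_3'.\tag{6}$$
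Finally, writing $m_i=\hat M_i-\hat M_0$, add the linear inequalities
$$0<\epsilon<b,\quad m_1^x<\epsilon,\quad m_2^x>a,\quad m_2^y>-c,\quad m_3^x<b-\epsilon,\quad m_3^y<-d\tag{7}$$
and their primed versions.

**The list.** Let $\mathcal A_0$ be the arrangement of the planes $u=iw$, $0\le i\le N$. Let $\mathcal A_K$ consist of $\mathcal A_0$ and the planes bounding all $D_i(r_l)$, where $r_l=\frac14-\frac{l-1}{8K}$ and $1\le l\le K$. A *face* of an arrangement is a maximal set on which all its forms have constant sign. Let $K_2$ be $4T$ times the number of faces of $\mathcal A_0$. Let $K_1$ be $4T$ times the number of faces of $\mathcal A_{K_2}$.

A *candidate* is a region that passes the tests and is a union of sets $(S_t\times\varphi\times\varphi')\cap B$, with $\varphi$ a face of $\mathcal A_{K_1}$ and $\varphi'$ a face of $\mathcal A_{K_2}$. All these sets are rational polyhedral, so the finite list of candidates is computable from $\Sigma$.

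### From a perceptron to a solution

**Lemma 5** *If a region of $\mathcal B(k)$ passes the tests, then $\Sigma$ is solvable.*

**Proof:** Let $F$ and $\Psi$ represent the region, and apply Lemma 1. Choose a generic $s_t$ in the interior of $S_t$ and put $\theta_t=-e(s_t)$. In each point site $P$ choose a generic point, and let $\hat P$ be the value of $f$ or $g$ there. The *values* of a probe are the vectors $z=f(p)+g(q)$ at its generic points.

Probes are open and invariant under positive scaling of $p$ and of $q$. So the point $(s_t,\varepsilon p,\varepsilon^2q)$ has a neighbourhood on which both the network and the region are constant. Therefore, for every value $z$ of a probe of test $t$,
$$\Psi\big(\operatorname{sgn}(z^1-\theta_t^1),\dots,\operatorname{sgn}(z^k-\theta_t^k)\big)=1\iff\text{the probe is marked in}.\tag{8}$$

*Step 1: $\Psi$ is a disjunction of $k$ literals.* Let $b(\lambda,\nu)\in\{0,1\}^k$ be the argument of $\Psi$ in (8) for the value $\hat W_\lambda+\hat O$ and the gate test $\nu$. When $\lambda$ and $\nu$ differ in every coordinate, they are opposite corners of a box. They are then determined by this box and by the pattern $\sigma\in\{0,1\}^k$ recording the coordinates in which $\lambda_i<\nu_i$. Colour each box by the resulting map $\sigma\mapsto b(\lambda,\nu)$. On some product of four-element sets, this is a single map $\beta:\{0,1\}^k\to\{0,1\}^k$.

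Suppose that a component $\beta_j$ depends on two variables $i\ne i'$. Choose patterns $\sigma_{11},\sigma_{12}$ differing only at $i$, and $\sigma_{22},\sigma_{21}$ differing only at $i'$, such that
$$\beta_j(\sigma_{11})=\beta_j(\sigma_{22})=1,\qquad\beta_j(\sigma_{12})=\beta_j(\sigma_{21})=0.$$
In each coordinate, the $2\times2$ array formed by these patterns has a constant row. Such an array is realized by a suitable ordering of four distinct numbers. Hence the product contains $\lambda,\lambda',\nu,\nu'$ such that $(\lambda,\nu),(\lambda,\nu'),(\lambda',\nu),(\lambda',\nu')$ have the patterns $\sigma_{11},\sigma_{12},\sigma_{21},\sigma_{22}$. This gives the contradiction
$$(\hat W_\lambda+\hat O)^j\ge\theta_\nu^j>(\hat W_{\lambda'}+\hat O)^j\ge\theta_{\nu'}^j>(\hat W_\lambda+\hat O)^j.$$

So each $\beta_j$ depends on at most one variable. By (8), $\Psi\circ\beta$ is the disjunction of all $k$ variables. Thus $\beta$ only permutes and negates variables, which proves the claim.

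After replacing some $F^j$ by $-F^j-\delta$, we may restate (8) as follows. *A value $z$ of a probe of test $t$ has some coordinate $z^j<\theta_t^j$ if and only if the probe is marked in.*

*Step 2: the meaning of comparisons.* The $j$-th reference test gives a coordinate $\kappa(j)$ in which $\hat L_j+\hat O$ is smaller than every other $\hat L_i+\hat O$, and smaller than every value of every working probe. The first property makes $\kappa$ injective. Renumber the units so that $\kappa(j)=j$.

Let test $t$ be the comparison $\Pi<_J\Pi'$, and let $z,z'$ be values of $\Pi,\Pi'$. For $i\notin J$ we have $z^i>(\hat L_i+\hat O)^i\ge\theta_t^i$. Since $\Pi$ is in and $\Pi'$ is out, it follows that
$$z^j<\theta_t^j\le z'^j\quad\text{for some }j\in J.\tag{9}$$
Summing (9) over (4), and using (3), shows that the unknowns satisfy all the linear inequalities, including (7).

*Step 3: the curves have small steps.* Fix a ratio constraint, and let
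$$\mathcal S=\{f(p)-\hat M_0:\ p\in Z\text{ generic}\}.$$
Define $\mathcal S'$ from $g$, $Z'$ and $M_0'$ in the same way. By (5), (7) and (9):

- the points of $\mathcal S$ coming from the ring satisfy $0<z^x<\epsilon$ and $z^y<0$;
- those coming from the core satisfy $z^x>a$;
- all of them satisfy $z^y>-c$.

A line that meets a strip also meets it outside the closed central diamond. So every plane of $f$ that meets $Z$ meets the ring in a relatively open set. The jump of $f^x$ across this plane is the same everywhere, and in the ring it is smaller than $\epsilon$ in absolute value.

Follow a generic segment in $Z$ from the ring to the core. It crosses the planes of $f$ one at a time. Therefore, for every $\tau\in[0,a]$, the set $\mathcal S$ has a point with $\tau\le z^x<\tau+\epsilon$. The same facts hold for $\mathcal S'$.

*Step 4: counting stairs.* Let $z$ and $\bar z$ be taken one from $\mathcal S$ and the other from $\mathcal S'$, in either order. As $f$ and $g$ are odd, (6), (7) and (9) give
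$$z^x-\bar z^x\ge b-\epsilon\ \Longrightarrow\ z^y-\bar z^y<-d.\tag{10}$$
Let $m=\lfloor a/b\rfloor$, and let $z_0\in\mathcal S$ come from the ring. For $i=1,\dots,m$ put $\tau_i=z_{i-1}^x+b-\epsilon$, and choose $z_i$ alternately in $\mathcal S'$ and $\mathcal S$ with $\tau_i\le z_i^x<\tau_i+\epsilon$. This is possible: by induction $0<z_{i-1}^x<\epsilon+(i-1)b$, so $0<\tau_i<ib\le a$.

By (10), $-c<z_m^y<-md$. Hence $\lfloor a/b\rfloor<c/d$, and $\Sigma$ is satisfied. ∎

### From a solution to a perceptron

The converse requires a network whose region has no boundaries other than those allowed for candidates, however many stairs the solution needs. The next lemma provides the control.

A *staircase* is a polygonal line in $\mathbb R^k$ along each segment of which either coordinate $x$ increases or coordinate $y$ decreases, all other coordinates being fixed. Its *corners* include its two ends. A *wall* is a hyperplane $\{z^j=\text{const}\}$ with $j\in\{1,2\}$. The *curve zone* of a factor is the union of its curve sites and their negatives. The function
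$$I_i=\tfrac12\big(\operatorname{sign}(u-iw)-\operatorname{sign}(u-(i+1)w)\big)$$
equals $1$ on $Z_i$ and $0$ on the other sites. We extend maps on $S^2$ to be constant on open rays and zero at the origin.

**Lemma 6** *Let $f_0=\sum_i\hat Z_iI_i$, with $\hat Z_i\in\mathbb R^k$. For each curve site $Z_i$, let a staircase $\Gamma_i$ starting at $\hat Z_i$ be given, together with at most $K$ walls containing none of its corners. Let $\delta>0$. Then there are $\rho>0$, an odd step map $f_1$ with planes in $\mathcal A_K$, and an odd continuous map $h$ on $S^2$ vanishing outside the curve zone, such that $f^*=f_1+h$ satisfies:*

*(a) $f^*$ is within $\delta$ of $\Gamma_i$ on each curve site $Z_i$, and within $\delta$ of $f_0$ outside the curve zone.*

*(b) On a curve site $Z_i$, the map $f^*$ stays at distance at least $\rho$ from each of the given walls, on a side that depends only on the face of $\mathcal A_K$. On the ring this is the side of the first point of $\Gamma_i$, and on the core it is the side of the last.*

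**Proof:** Fix a curve site $Z_i$. Its staircase crosses each wall at most once, in the interior of a segment. Number the crossings $1,2,\dots$ along $\Gamma_i$. Choose very small numbers $\eta_l>0$ with $\eta_{l+1}\le\eta_l/20$. Let $c_l$ be the point of $\Gamma_i$ at distance $\eta_l/2$ beyond the $l$-th crossing.

As $r$ decreases from $1/3$ to $0$, let $\gamma(r)$ run continuously and monotonically from the first point of $\Gamma_i$ to the last, with $\gamma(r_l)=c_l$. Put $\gamma(r)=\hat Z_i$ for $r\ge1/3$. On $Z_i$ define
$$h=\gamma\big((|u_i|+|v|)/w\big)-\hat Z_i.$$
Do this for every curve site, extend $h$ oddly, and set it to zero elsewhere.

Next let
$$J_l=\sum_{\pm,\pm}\operatorname{sign}(r_lw\pm u_i\pm v).$$
This function equals $4$ on $D_i(r_l)$ and lies in $[0,3]$ at the other points with $w>0$. It vanishes on $D_{i'}(1/3)$ for $i'\ne i$. Let $\sigma\in\mathbb R^k$ have $\sigma^x=1$, $\sigma^y=-1$ and all other coordinates zero. Obtain $f_1$ from $f_0$ by adding
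$$\sigma\sum_l\eta_l(J_l-4I_i)$$
for every curve site. Property (a) holds if all the $\eta_l$ are small.

For (b), consider first a wall that is not crossed, or a point of $Z_i$ outside $D_i(1/3)$. In both cases the smallness of the $\eta_l$ suffices. On $D_i(1/3)$ the terms belonging to other sites vanish, so
$$f^*=\gamma+\sigma\sum_l\eta_l(J_l-4).$$
Measure signed distance from the $l$-th crossed wall, positively in the direction in which $\Gamma_i$ crosses it. On $D_i(r_l)$ the signed distance of $f^*$ is at least $\eta_l/2-4\sum_{l'>l}\eta_{l'}\ge\eta_l/4$. Elsewhere in $D_i(1/3)$ it is at most $\eta_l/2-\eta_l$. Every face of $\mathcal A_K$ lies inside or outside $D_i(r_l)$. The core lies inside and the ring outside, which proves (b). ∎

**Lemma 7** *If $\Sigma$ is solvable, then some candidate is in $\mathcal O(k)$.*

**Proof:** We first assign a vector to each point site and a staircase to each curve site. Coordinates that are not specified are zero. The *ideal values* of a place are the following: the assigned vector for a point site, the whole staircase for a curve site, its first point for a ring, and its last point for a core. They are negated for the negative of a site. The ideal values of a probe are the sums of those of its two places.

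*Step 1: values.* Put $\hat O=\hat O'=0$ and $\hat W_\lambda=\lambda$. Give the pairs of the unknowns the differences prescribed by a solution of $\Sigma$.

For a ratio constraint, let $m=\lfloor a/b\rfloor$. Choose $\beta<b$ and $\gamma>d$ with $(m+1)\beta>a$ and $m\gamma<c$. Assign to both $Z$ and $Z'$ the staircase that starts at $0$ and has $m+1$ treads of length $\beta$, separated by $m$ risers of height $\gamma$. Two of its points whose $x$-coordinates differ by more than $\beta$ are separated by a whole riser.

In the coordinates $(x,y)$, and in both factors, put
$$\hat M_0=(-\tau,\tau),\quad\hat M_1=(\tau,0),\quad\hat M_2=(a,-c+2\tau),\quad\hat M_3=(\beta,-d),$$
and put $\epsilon=3\tau$. For small $\tau>0$ the inequalities (7) hold. Moreover, the comparisons (5) and (6) hold ideally: for all ideal values $z,z'$ of their two working probes, $z^j<z'^j$ for some $j\in J$.

In (3), give $(U,U')$ a difference slightly below the one it replaces, so that the sum in the inequality keeps a positive value $\Delta$. In coordinate $j$, put $\hat Q_1=0$ and $\hat Q_{i+1}=\hat Q_i+\hat P_i-\hat P_i'-\Delta/m$, where $m$ is the number of terms in (4). Now (3) and (4) hold ideally too.

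*Step 2: shifts.* Let $\Omega$ exceed ten times the absolute value of every coordinate assigned so far. For the $i$-th ratio constraint, add $3^{2i}\Omega$ to coordinates 1 and 2 of the staircase and markers in the first factor. In the second factor add $3^{2i+1}\Omega$.

The two working probes of any comparison receive the same total shift, so the comparison still holds ideally. For the cross comparisons this shift is $\pm(3^{2i}-3^{2i+1})\Omega$. For the others it is $0$, or $\Omega$ times a power of 3.

Finally take $\Lambda$ much larger than all these numbers. Give $\hat L_j$ the value $-\Lambda$ in coordinate $j$ and $\Lambda$ in the others.

*Step 3: thresholds.* We choose $\theta_t\in\mathbb R^k$ for each test $t$.

- For the gate test $\nu$, put $\theta_t^j=\nu_j-\frac12$.
- For the $j$-th reference test, put $\theta_t^j=-\Lambda/2$, and $\theta_t^i=-2\Lambda$ for $i\ne j$.
- For a comparison, put $\theta_t^i=-2\Lambda$ for $i\notin J$. If $J=\{j\}$, take $\theta_t^j$ strictly between the ideal values of the two working probes. For a cross comparison the second probe has a single ideal value, and we take $\theta_t^1,\theta_t^2$ just below its coordinates.

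By compactness, all tests now hold ideally with a positive margin. That is, every ideal value of a probe marked in has a coordinate below the threshold, and every ideal value of a probe marked out is above it in all coordinates.

The numbers $\pm3^{2i}\pm3^{2l+1}$ are pairwise distinct, and none of them is $0$ or a power of 3. This gives:

$(*)$ *Let $\Pi$ be a product of two curve sites or their negatives, and let $t$ be any test. Either $t$ is the cross comparison in which $\Pi$ is marked in, or the ideal values of $\Pi$ are farther than $\Omega/3$ from $\theta_t$ in both coordinates 1 and 2.*

Let $f_0$ and $g_0$ be the maps $\sum_i\hat Z_iI_i$ of the two factors, where a curve site contributes the first point of its staircase. Call a vector *special* if it is a value of $f_0$ or $g_0$, or plus or minus a corner of a staircase. There are finitely many special vectors. Perturb the thresholds slightly, so that no $\theta_t^j$ is the $j$-th coordinate of a sum of two of them.

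*Step 4: the network.* Apply Lemma 6 to $g_0$, with $K=K_2$, a small $\delta_2$, and the walls
$$\pm z^j+f_0^j(\varphi)=\theta_t^j.$$
Here $j\in\{1,2\}$, $t$ is any test, and $\varphi$ is any face of $\mathcal A_0$. We obtain $g^*=g_1+h'$ and a margin $\rho_2$.

Then apply Lemma 6 to $f_0$, with $K=K_1$, a small $\delta_1<\rho_2/2$, and the walls
$$\pm z^j+g_1^j(\varphi')=\theta_t^j,$$
where $\varphi'$ is any face of $\mathcal A_{K_2}$ outside the curve zone. These walls avoid the corners because $\delta_2$ is small. We obtain $f^*=f_1+h$ and a margin $\rho_1$.

Fix a test $t$, a face $\varphi$ of $\mathcal A_{K_1}$ and a face $\varphi'$ of $\mathcal A_{K_2}$. We claim that the truth of
$$f^*(p)^j+g^*(q)^j<\theta_t^j\quad\text{for some }j\tag{11}$$
is constant on $\varphi\times\varphi'$, and is unchanged by any sufficiently small uniform perturbation of the sum. The coordinates $j\ge3$ are within $\delta_1+\delta_2$ of constants different from the thresholds. For coordinates 1 and 2 there are four cases.

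- Neither face is in a curve zone. The same argument applies.
- Only $\varphi'$ is. Then $f^*$ is within $\rho_2/2$ of the constant $f_0(\varphi)$, and we use (b) for $g^*$, together with oddness.
- Only $\varphi$ is. Then $g^*$ equals the constant $g_1(\varphi')$, and we use (b) for $f^*$ in the same way.
- Both are. We use (a) and $(*)$. In the exceptional case of $(*)$, statement (11) is true throughout, with a margin.

This proves the claim. Statement (11) also agrees with the mark of every probe of test $t$. For probes involving a ring or a core this follows from (b), and for the others from (a).

By Lemma 2 we may replace $h$ and $h'$ by odd step maps without changing (11) anywhere. Let $f,g$ be the resulting maps, and put
$$F(s,p,q)=f(p)+g(q)-\theta_0+\sum_{t=1}^{T-1}(\theta_{t-1}-\theta_t)\operatorname{sgn}(s_1-t).$$
This is a layer map, equal to $f+g-\theta_t$ for $s\in S_t$. The region $\bigcup_{j=1}^k(\{F^j<0\}\cap B)$ is a candidate, and it is a union of $k$ regions of $\mathcal{LP}_2$. ∎

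This completes the proof of Theorem 4.

## 5 Decidable cases

The problem becomes decidable as soon as the first layer is limited in size.

**Proposition 8** *Given $V$, $k$ and $m$, one can decide whether the characteristic function of $V$ has the form (2), with $\Psi$ a threshold function and at most $m$ units in (1).*

**Proof:** The statement that there exist weights classifying every $x$ correctly is a first-order sentence over the reals. Such sentences are decidable [Tar51]. ∎

Thus the positive instances of $\mathcal{LP}_3(k)$-RECOGNITION can be enumerated. Together with Theorem 4, this answers the analogue for $k\ge2$ of the lower-bound question in [May96].

**Corollary 9** *Let $n\ge7$ and $k\ge2$, and let $\beta:\mathbb N\to\mathbb N$ be computable. There are infinitely many descriptions of bounded regions $V\in\mathcal{LP}_3(k)$ with the following property. Every three-layered perceptron that classifies $V$ with at most $k$ second-layer units has more than $\beta(l)$ first-layer units, where $l$ is the length of the description.*

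**Proof:** Otherwise Proposition 8 with $m=\beta(l)$, and a finite table of exceptions, would decide the problem of Theorem 4. ∎

These same regions are classified by networks of size linear in $l$ if one second-layer unit is allowed for each convex piece. Forbidding auxiliary half-spaces, as in the problem $\overline{\mathcal{LP}}_2$-RECOGNITION of [May96], also removes the undecidability.

**Proposition 10** *For fixed $n$ and $k$, the variant of $\mathcal{LP}_3(k)$-RECOGNITION in which the first layer may use only the half-spaces of the input is in NP.*

**Proof:** The input arrangement has polynomially many faces, and they can be listed, with their membership in $V$, in polynomial time. Guess the outputs of the $k$ second-layer units on each face. Then check by linear programming that each of these units, and the output unit, admits suitable weights. ∎

## 6 Open questions

On the line, every finite union of intervals belongs to $\mathcal{LP}_2$. We do not know the smallest dimension, between 2 and 7, in which $\mathcal{LP}_3(2)$-RECOGNITION is undecidable.

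Our regions are highly degenerate, since many of their bounding hyperplanes pass through a common flat, and the proof relies on this. It would be interesting to know whether recognition is decidable for regions whose bounding hyperplanes are in general position.

Finally, the reduction submits a finite list of regions for each Diophantine system. We do not know whether a single region suffices, that is, whether the problem is many-one complete among the recursively enumerable sets.

## References

- [BKP96] G. Brightwell, C. Kenyon and H. Paugam-Moisy. Multilayer neural networks: one or two hidden layers? *Advances in Neural Information Processing Systems 9*, 148–154, 1996.
- [BR92] A. L. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.
- [GC90] G. J. Gibson and C. F. N. Cowan. On the decision regions of multilayer perceptrons. *Proceedings of the IEEE*, 78(10):1590–1594, 1990.
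- [Gib96] G. J. Gibson. Exact classification with two-layer neural nets. *Journal of Computer and System Sciences*, 1996.
- [Gro96] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.
- [GRS90] R. L. Graham, B. L. Rothschild and J. H. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.
- [KCB21] S. Khalife, H. Cheng and A. Basu. Neural networks with linear threshold activations: structure and algorithms. arXiv:2111.08117.
- [Lip87] R. P. Lippmann. An introduction to computing with neural nets. *IEEE ASSP Magazine*, 4:4–22, 1987.
- [Mat93] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- [May96] E. N. Mayoraz. On the complexity of the class of regions computable by a two-layered perceptron. IDIAP-RR 96-03, 1996.
- [Sho93] R. Shonkwiler. Separating the vertices of n-cubes by hyperplanes and its application to artificial neural networks. *IEEE Transactions on Neural Networks*, 4(2):343–347, 1993.
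- [SS95] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.
- [Tar51] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
- [Wik94] H. Wiklicky. On the non-existence of a universal learning algorithm for recurrent neural networks. *Advances in Neural Information Processing Systems 6*, 1994.
- [ZAW92] P. J. Zwietering, E. H. L. Aarts and J. Wessels. Exact classification with two-layered perceptrons. *International Journal of Neural Systems*, 3(2):143–156, 1992.
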